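# Grouped Normalizers: Unbiased Contrastive Gradients from $B$ i.i.d. Negatives Take $\lceil n/B\rceil$ Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Small-batch methods for the global contrastive loss keep auxiliary state to approximate the normalizers of $n$ anchors. FastCLIP stores one number per anchor, while NeuCLIP stores a compact network and refits it on each batch. We determine how small this state can be for arbitrary architectures and arbitrary use of the batch. In our model, a batch consists of $B$ i.i.d. negatives from a worst-case distribution of embeddings, and bias is measured conditionally on the state. We prove two results. (i) **Exact gradients.** For distinct anchors and locally Lipschitz dependence on the state, $\lceil n/B\rceil$ real variables are necessary and sufficient, at every temperature. This is also the least number of auxiliary variables in an exact minimization reformulation of the loss. (ii) **Approximate gradients.** For separated anchors in a hyperplane, a small stabilizing constant, and temperature $\tau\le 1/(10\log(2500nB))$, bias $1/100$ requires $n/(15B)$ bits, even with unlimited variance. For $B\le n$ this is tight up to a factor $O(\log(B/\tau))$. A second-moment bound $V^2$ with $V\ge e^{2/\tau}$ replaces $B$ by $\Theta(\min\{B,\tau\log V\})$. The upper bounds come from an objective that stores one product of normalizers per group of anchors.

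## 1 Introduction

Contrastive Language-Image Pretraining (Radford et al., 2021) compares each image with many negative texts. The gradient of its loss divides by a normalizer that depends on all negatives, so a mini-batch approximation is biased.

Two ways of storing information about the normalizers are in use. **The first** keeps a moving average for each anchor (Yuan et al., 2022; Wei et al., 2024). It stores $n$ numbers, and its convergence bounds contain the ratio $n/B$ of dataset size to batch size. **The second** predicts normalizers with a small network (Sun et al., 2025). In NeuCLIP, Wei, Lin and Yang (2026) derive such a network from the identity

$$\log Z=\min_{\alpha}\{e^{-\alpha}Z+\alpha-1\}.\tag{1}$$

Applied to every anchor, (1) gives an objective with $n$ auxiliary variables and unbiased stochastic gradients. NeuCLIP replaces these variables by a network with $m$ prototypes, which it updates several times on the current batch.

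This paper asks how far such compression can go. Counting normalizers does not answer the question, because the batch also carries information. An estimator may combine the state and the batch nonlinearly, without ever predicting an individual normalizer. We show that this freedom saves a factor of $B$ and no more.

All results concern $B$ i.i.d. negatives from an arbitrary finitely supported distribution, as specified in Section 3. Our **contributions** are the following.

- We give an exact reformulation of the loss with $\lceil n/B\rceil$ auxiliary variables and unbiased stochastic gradients.
- For distinct anchors, we prove that no locally Lipschitz reformulation or exactly unbiased estimator uses fewer variables (Theorem 1).
- For separated anchors at low temperature (Assumption 1), we show that tolerating bias $1/100$ still requires $\Omega(n/B)$ bits. For $B\le n$, we determine the trade-off among bits, batch size and second moments of at least $e^{4/\tau}$, up to a logarithmic factor (Theorem 2).

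## 2 Related Works

**Optimizing the Global Contrastive Loss.** Per-anchor estimators belong to finite-sum coupled compositional optimization (Wang & Yang, 2022). Identity (1) is a case of the optimized certainty equivalent (Ben-Tal & Teboulle, 2007). Fagan & Iyengar (2018) and the recent SCENT algorithm (Wei, Zhou, et al., 2026) optimize formulations of this type, with one auxiliary variable per anchor. Lin et al. (2025) prove that sampled softmax estimators must be biased. We quantify the side information needed to remove such bias.

**Property Elicitation.** Frongillo & Kash (2021) bound the number of reports needed to elicit a Bayes risk from one observation. Our case $B=1$ is close to their theory. The closest work for $B>1$ is Casalaina-Martin et al. (2017), who introduce the trade-off between reports and observations. They estimate products of expectations with independent observations, a device that our upper bound also uses. Their algebraic lower bounds treat a single report. Theorem 1 concerns the related task of representing a function as a Bayes risk, and gives the exact number of variables for every $B$.

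**Polynomials and Advice.** The mean of a statistic of $B$ samples is a polynomial of degree at most $B$ in the distribution (Halmos, 1946). Storing one summary per group resembles the parity strategy for the box problem of Yao (1990). Our exact lower bound counts zeros and poles on a curve, as in the balancing condition of tropical geometry (Maclagan & Sturmfels, 2015). Our approximate lower bound adapts the dimension counting of Smolensky (1987) to a weighted $L^2$ setting. Sherstov (2012) proves direct product theorems for polynomial approximation. In our setting each polynomial is controlled only on the inputs that receive its advice string, and may be arbitrarily large elsewhere.

## 3 Preliminary

**Notations.** Let $\mathbb S$ be the unit sphere in $\mathbb R^d$, with $d\ge2$. Let $\mathcal P$ be the set of finitely supported probability measures on $\mathbb S$. The anchor embeddings $x_1,\dots,x_n\in\mathbb S$ and the temperature $\tau>0$ are fixed and known. Logarithms are natural unless a base is shown.

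**Global Contrastive Loss.** For offsets $\varepsilon_i\ge0$ and a distribution $P\in\mathcal P$ of negative embeddings, define

$$a_i(z)=\varepsilon_i+e^{\langle x_i,z\rangle/\tau},\qquad Z_i(P)=\mathbb E_{z\sim P}\,a_i(z),\qquad F(P)=\frac\tau n\sum_{i=1}^n\log Z_i(P).$$

Let $s_{ii}$ be the similarity of the $i$-th positive pair and $\varepsilon$ the stabilizing constant of NeuCLIP. With $\varepsilon_i=\varepsilon e^{s_{ii}/\tau}$, the image-anchored global contrastive loss with negatives from $P$ equals $F(P)-\frac1n\sum_i s_{ii}$.

The vector to be backpropagated through a negative $z$ is

$$v(z,P)=\frac1n\sum_{i=1}^n\frac{c_i(z)}{Z_i(P)},\qquad c_i(z)=e^{\langle x_i,z\rangle/\tau}\bigl(x_i-\langle x_i,z\rangle z\bigr).$$

Here $c_i$ is the spherical gradient of $\tau a_i$. Since $\|c_i\|\le a_i$, we have $\mathbb E_{z\sim P}\|v(z,P)\|\le1$.

**Estimators with State.** An estimator with state space $\Theta$ is a map $G:\Theta\times\mathbb S^B\to\mathbb R^d$. The vector $G(\theta;z_1,\dots,z_B)$ is backpropagated through $z_1$, and the other negatives are treated by relabeling. For i.i.d. $z_1,\dots,z_B\sim P$, put

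$$v_\theta(z,P)=\mathbb E\,G(\theta;z,z_2,\dots,z_B),\qquad \operatorname{bias}(\theta,P)=\mathbb E_{z\sim P}\|v_\theta(z,P)-v(z,P)\|.$$

We may assume that $G$ is tangent to $\mathbb S$ at $z_1$. The bias is then the largest error in the expected parameter gradient over encoder Jacobians of norm at most one. The zero estimator has bias at most $1$.

The state may be chosen with full knowledge of $P$, so our lower bounds hold however it is trained. Fresh internal randomness, such as independent sampling of anchors, can be averaged out. This preserves the bias and does not increase $\mathbb E\|G\|^2$.

## 4 The Trade-off between State and Batch Size

We first present the grouped objective, then the two lower bounds, and finally their consequences for NeuCLIP.

### 4.1 Reformulating the loss with grouped normalizers

Fix an integer $1\le g\le B$. Partition the anchors into $\lceil n/g\rceil$ groups of size at most $g$, and write $Z_I=\prod_{i\in I}Z_i$. For a group $I=\{i_1,\dots,i_{|I|}\}$, the product $\prod_l a_{i_l}(z_l)$ has mean $Z_I$. Applying (1) once per group gives

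$$F(P)=\min_{\alpha}\ \mathbb E\Bigl[\frac\tau n\sum_I\Bigl(e^{-\alpha_I}\prod_{l=1}^{|I|}a_{i_l}(z_l)+\alpha_I-1\Bigr)\Bigr],\tag{2}$$

with minimizer $\alpha_I=\log Z_I$.

For each $i\in I$, list the other members of $I$ as $j_2,\dots,j_{|I|}$, and define

$$G(\alpha;z_1,\dots,z_B)=\frac1n\sum_I e^{-\alpha_I}\sum_{i\in I}c_i(z_1)\prod_{l=2}^{|I|}a_{j_l}(z_l).\tag{3}$$

Its conditional mean given $z_1=z$ is $\frac1n\sum_I e^{-\alpha_I}Z_I\sum_{i\in I}c_i(z)/Z_i$. Hence

$$\operatorname{bias}(\alpha,P)\le\max_I|e^{-\alpha_I}Z_I-1|.\tag{4}$$

The state supplies the reciprocal of a product, and the batch multiplies back all factors but one.

### 4.2 Exact gradients

Call a function on $\Theta\times\mathbb S^B$, with $\Theta\subseteq\mathbb R^k$, *regular* if it is locally Lipschitz in $\theta$ for each fixed batch.

**Theorem 1.** *Let the anchors be distinct, and let $\tau>0$, $\varepsilon_i\ge0$ and $B\ge1$ be arbitrary. For an integer $k\ge0$, the following are equivalent.*

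*(a) $k\ge\lceil n/B\rceil$.*

*(b) There are $\Theta\subseteq\mathbb R^k$ and a regular loss $\ell$ such that $F(P)=\min_{\theta\in\Theta}\mathbb E\,\ell(\theta;z_1,\dots,z_B)$ for every $P\in\mathcal P$, with the minimum attained.*

*(c) There are $\Theta\subseteq\mathbb R^k$ and a regular estimator such that every $P\in\mathcal P$ has a state $\theta$ with $\operatorname{bias}(\theta,P)=0$.*

The proof is in Appendix A. Its main step shows that a single state can be correct only on a set of normalizer vectors of codimension at least $n/B$.

**Remark 1.** Some regularity is necessary, because a surjection $\mathbb R\to\mathbb R^n$ encodes all normalizers in one number. A dense smooth curve does the same approximately. We therefore measure approximate states in bits.

### 4.3 Approximate gradients

Let $b(\delta,V)$ be the least value of $\log_2|\Theta|$ over estimators for which every $P\in\mathcal P$ has a state $\theta$ satisfying

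$$\operatorname{bias}(\theta,P)\le\delta,\qquad \mathbb E\|G(\theta;z_1,\dots,z_B)\|^2\le V^2.\tag{5}$$

The value $V=\infty$ removes the second condition.

**Assumption 1.** The following conditions hold:

(a) The anchors lie in a hyperplane through the origin, and $\langle x_i,x_j\rangle\le1/2$ for $i\ne j$.

(b) $\varepsilon_i\le1$ for all $i$.

(c) $1/\tau\ge10\log(2500nB)$.

**Remark 2.** Anchors satisfying (a) exist when $d\ge1+16\log n$, by Hoeffding's inequality for random sign vectors. Some condition on the temperature is necessary. The mini-batch mean of $a_i$ has relative variance at most $e^{2/\tau}/B$, so the usual stateless estimator has bias at most $e^{3/\tau}/\sqrt B$ for every $n$.

**Theorem 2.** *Let $0<\delta\le1/100$ and $e^{2/\tau}\le V\le\infty$, and put $g=\min\{B,\lfloor\frac\tau2\log V\rfloor\}$. Under Assumption 1,*

$$\frac{n}{15\min\{B,81g\}}\ \le\ b(\delta,V)\ \le\ \Bigl\lceil\frac ng\Bigr\rceil\log_2\Bigl\lceil\frac{2g}{\tau\delta}\Bigr\rceil.$$

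*In particular, $b(\delta,\infty)\ge n/(15B)$. The upper bound does not need Assumption 1.*

The proof is in Appendix B. The variance of (3) can be exponential in $g/\tau$. Theorem 2 shows that, under Assumption 1, this cost is inherent. Reaching bias $1/100$ with $n/h$ bits, for $h$ above an absolute constant, requires both $B=\Omega(h)$ and $V=e^{\Omega(h/\tau)}$.

### 4.4 Consequences for normalizer-prediction networks

NeuCLIP stores a matrix $W\in\mathbb R^{d\times m}$ with nonzero columns. In our notation, it predicts

$$\widehat Z_i(W)=\varepsilon_i+\frac1m\sum_{j=1}^m e^{\cos(x_i,W_j)/\tau}.$$

**Corollary 1.** *Consider this network in the model of Section 3, with distinct anchors.*

*(a) Suppose $W$ is fixed before the batch is drawn. Zero bias for every $P$ requires $md\ge n$. Under Assumption 1, bias $1/100$ for every $P$ requires at least $n/15$ bits to store $W$.*

*(b) Suppose $W$ is refitted on the current batch by any procedure. Under Assumption 1, bias $1/100$ for every $P$ requires at least $n/(15B)$ bits of incoming state, including optimizer state. If the resulting estimator is regular, zero bias for every $P$ requires $\lceil n/B\rceil$ real variables, without Assumption 1.*

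*Proof.* In (a), the estimator $\frac1n\sum_i c_i(z_1)/\widehat Z_i(W)$ is regular and ignores $z_2,\dots,z_B$. Both theorems therefore apply with $B=1$. In (b), the refitting is part of $G$. ∎

**Scope.** These are worst-case bounds on state size, and they do not bound iteration counts. The negatives are drawn independently of the anchors, and $P$ is not restricted to a corpus of exactly $n$ texts. States that depend on encoder Jacobians, and methods whose conditional biases cancel over time, are outside the model.

The largest NeuCLIP experiment has $n=10^9$, $B=5120$ and $md\approx2\times10^6$. This state size lies between $n/B$ and $n$, so exactness is excluded in case (a) but not in case (b). At this scale Assumption 1(c) needs $\tau$ below about $0.0027$, which is lower than the customary $0.01$. We have not optimized the constants.

## 5 Conclusion

For distinct anchors and $B$ i.i.d. negatives, the $n$ auxiliary variables behind NeuCLIP can be reduced to $\lceil n/B\rceil$ without bias, and no regular construction does better. Under Assumption 1, a bias of $1/100$ still requires $\Omega(n/B)$ bits, and compression has an exponential cost in the second moment. Two questions remain open: the logarithmic gap in Theorem 2, and the corresponding trade-off for a corpus of exactly $n$ texts.

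## References

- A. Ben-Tal and M. Teboulle. An old-new concept of convex risk measures: the optimized certainty equivalent. *Mathematical Finance*, 2007.
- S. Casalaina-Martin, R. Frongillo, T. Morgan, and B. Waggoner. Multi-observation elicitation. *COLT*, 2017.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- F. Fagan and G. Iyengar. Unbiased scalable softmax optimization. arXiv preprint, 2018.
- R. Frongillo and I. A. Kash. Elicitation complexity of statistical properties. *Biometrika*, 2021.
- P. R. Halmos. The theory of unbiased estimation. *Annals of Mathematical Statistics*, 1946.
- L.-C. Lin, Y. Liu, and C.-J. Lin. Sampled estimators for softmax must be biased. *NeurIPS*, 2025.
- D. Maclagan and B. Sturmfels. *Introduction to Tropical Geometry*. AMS, 2015.
- A. Radford et al. Learning transferable visual models from natural language supervision. *ICML*, 2021.
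- A. A. Sherstov. Strong direct product theorems for quantum communication and query complexity. *SIAM Journal on Computing*, 2012.
- R. Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. *STOC*, 1987.
- H. Sun et al. AmorLIP: Efficient language-image pretraining via amortization. arXiv:2505.18983, 2025.
- B. Wang and T. Yang. Finite-sum coupled compositional stochastic optimization: theory and applications. *ICML*, 2022.
- X. Wei et al. FastCLIP: A suite of optimization techniques to accelerate CLIP training with limited resources. arXiv:2407.01445, 2024.
- X. Wei, C.-J. Lin, and T. Yang. NeuCLIP: Efficient large-scale CLIP training with neural normalizer optimization. *ICLR*, 2026. arXiv:2511.08417.
- X. Wei, L. Zhou, B. Wang, C.-J. Lin, and T. Yang. A geometry-aware efficient algorithm for compositional entropic risk minimization. *ICML*, 2026. arXiv:2602.02877.
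- A. C. Yao. Coherent functions and program checkers. *STOC*, 1990.
- Z. Yuan et al. Provable stochastic optimization for global contrastive learning: small batch does not harm performance. *ICML*, 2022.

## A Analysis of Exact Gradients

**Lemma 1.** *For distinct anchors, there is a finite set $Y\subset\mathbb S$ on which both families $\{1,a_1,\dots,a_n\}$ and $\{c_1,\dots,c_n\}$ are linearly independent.*

*Proof.* Suppose $\lambda_0+\sum_i\lambda_ie^{\langle x_i,z\rangle/\tau}=0$ on $\mathbb S$. Choose a two-dimensional subspace on which the anchors have distinct nonzero projections, and identify its unit circle with $\{u\in\mathbb C:|u|=1\}$. The relation becomes

$$\lambda_0+\sum_i\lambda_i\exp(\beta_iu+\bar\beta_i/u)=0$$

for distinct nonzero $\beta_i\in\mathbb C$. By analytic continuation it holds for all $u\ne0$.

If some $\lambda_i$ with $i\ge1$ is nonzero, choose such an $i$ with $|\beta_i|$ largest. Every other index $j\ge1$ with $\lambda_j\neq0$ satisfies $\operatorname{Re}(\beta_j\bar\beta_i)<|\beta_i|^2$. Set $u=s\bar\beta_i$, divide by $e^{s|\beta_i|^2}$, and let $s\to\infty$. This gives $\lambda_i=0$, a contradiction. Thus $1,a_1,\dots,a_n$ are independent on $\mathbb S$.

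If $\sum_i\lambda_ic_i=0$ on the connected set $\mathbb S$, then $\sum_i\lambda_ia_i$ is constant, so all $\lambda_i$ vanish. Finally, a finite independent family of functions remains independent on some finite set. Take the union of such sets for the two families. ∎

**Lemma 2.** *Let $q_1,\dots,q_n\in\mathbb C[Z_1,\dots,Z_n]$ have degree at most $B-1$. Every irreducible component of*

$$\{Z\in\mathbb C^n:\ Z_iq_i(Z)=1\text{ for all }i\}$$

*has codimension at least $n/B$.*

*Proof.* Let a component have codimension $h$. The case $h=n$ is immediate, so assume $h<n$. A generic affine subspace $\mathcal A$ of dimension $h+1$ has two properties. Its intersection with the component contains an irreducible curve, and any $h+1$ of the functions $Z_i$ form an affine coordinate system on $\mathcal A$.

Let $X$ be the compact Riemann surface obtained by normalizing the projective closure of this curve. Each $Z_i$ is a meromorphic function on $X$, and is not identically zero because $Z_iq_i=1$. For $p\in X$, define

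$$M_p=\max\{0,-\operatorname{ord}_pZ_1,\dots,-\operatorname{ord}_pZ_n\}.$$

The degree bound gives $\operatorname{ord}_pq_i\ge-(B-1)M_p$. Therefore

$$-M_p\le\operatorname{ord}_pZ_i\le(B-1)M_p.\tag{6}$$

Suppose $M_p>0$. Then at most $h$ coordinates have order greater than $-M_p$. Otherwise every coordinate, being an affine combination of $h+1$ such coordinates, would have order greater than $-M_p$, contradicting the definition of $M_p$. Together with (6), this yields

$$\sum_i\operatorname{ord}_pZ_i\le h(B-1)M_p-(n-h)M_p=(hB-n)M_p.$$

By (6), this inequality also holds when $M_p=0$.

The orders of a nonzero meromorphic function on $X$ sum to zero. Summing over $p$ gives $0\le(hB-n)\sum_pM_p$. Some $Z_i$ is nonconstant and so has a pole. Hence $\sum_pM_p>0$ and $hB\ge n$. ∎

We also use $C^1$ cell decomposition (van den Dries, 1998, Chapters 3 and 7), in the following form. Suppose all fibers of a semialgebraic set $E\subseteq\mathbb R^J\times\mathbb R^n$ over $\mathbb R^J$ have dimension at most $f$. Then $E$ is a finite union of sets

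$$\{(y,\varphi(y,u)):\ y\in C,\ u\in(0,1)^j\},\qquad j\le f,\tag{7}$$

where $C$ is an embedded $C^1$ submanifold of $\mathbb R^J$ and $\varphi$ is $C^1$. In particular, $\varphi$ is locally Lipschitz.

**Proof of Theorem 1.** Equations (2)–(4) with $g=B$ show that (a) implies (b) and (c). We prove the converses together.

Take $Y$ from Lemma 1, and let $P^0$ be uniform on $Y$. There are signed measures $\sigma_j$ on $Y$ with total mass zero and $\int a_i\,d\sigma_j=\mathbf 1[i=j]$. For $Z$ in a small open ball $U\subset\mathbb R^n$ around $(Z_i(P^0))_i$, the measure

$$P_Z=P^0+\sum_j\bigl(Z_j-Z_j(P^0)\bigr)\sigma_j$$

is a probability measure with support $Y$ and normalizer vector $Z$.

Under (b), $H_\theta(Z)=\mathbb E_{P_Z}\ell(\theta;z_1,\dots,z_B)$ is a polynomial of degree at most $B$. It is at least $\frac\tau n\sum_i\log Z_i$ throughout $U$. At each $Z\in U$ some $\theta$ attains equality, and then the gradients agree at $Z$. Set $q_{\theta,i}=\frac n\tau\partial_iH_\theta$.

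Under (c), Lemma 1 provides linear functionals $\Lambda_i$ on $(\mathbb R^d)^Y$ with $\Lambda_i(c_j)=n\mathbf 1[i=j]$. Set $q_{\theta,i}(Z)=\Lambda_i(v_\theta(\cdot,P_Z))$. Zero bias at $P_Z$ gives $q_{\theta,i}(Z)=1/Z_i$.

In both cases the $q_{\theta,i}$ are polynomials of degree at most $B-1$, and every $Z\in U$ has a state with $Z_iq_{\theta,i}(Z)=1$ for all $i$. Their coefficients are fixed linear combinations of finitely many values of $\ell$ or $G$. The coefficient vector $y(\theta)\in\mathbb R^J$ is therefore locally Lipschitz.

Let $E$ consist of all real pairs $(y,Z)$ such that the polynomials with coefficients $y$ satisfy $Z_iq_i(Z)=1$ for every $i$. The real points of a complex variety have real dimension at most its complex dimension. By Lemma 2, we may apply (7) with $f=n-\lceil n/B\rceil$.

It follows that $U$ is covered by the images of finitely many locally Lipschitz maps $(\theta,u)\mapsto\varphi(y(\theta),u)$. Each is defined on a subset of $\mathbb R^{k+j}$ with $j\le f$. If $k<\lceil n/B\rceil$, then $k+j<n$, so every image has Lebesgue measure zero. This is impossible because $U$ is a nonempty open set. ∎

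## B Analysis of Approximate Gradients

The main lemma bounds the advice that low-degree polynomials need in order to identify the zero coordinates of their input.

**Lemma 3.** *Let $r\ge1$ be an integer, $\Theta$ a finite set, and $\theta:[0,1]^n\to\Theta$ a Borel map. Let $q_{\theta,i}$ be real polynomials of total degree at most $r$, and write $q_i(t)=q_{\theta(t),i}(t)$. Suppose that:*

*(i) $|q_i(t)|\le\psi(t_i)$ whenever $t_i>0$, where $\int_0^1\psi^2\le1/(1200r^2)$;*

*(ii) for every $t$, at most $n/20$ indices satisfy both $t_i=0$ and $|q_i(t)|<1$.*

*Then $\log_2|\Theta|\ge n/(15r)$.*

*Proof.* Say that $i$ is *detected* at $t$ if $t_i=0$ and $|q_i(t)|\ge1$.

**An orthonormal system.** Let $\nu$ be Lebesgue measure on $(0,1]$ plus a unit mass at $0$. Let $L_j$ be the orthonormal Legendre polynomials on $[0,1]$, so that $L_j(0)^2=2j+1$. The functions

$$\phi_*(t)=\mathbf 1[t=0],\qquad \phi_j(t)=L_j(t)\mathbf 1[t>0]\quad(j\ge0)$$

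are orthonormal in $L^2(\nu)$. Define

$$\rho=\frac r{r+1},\qquad\omega_j=(1-\rho)\rho^j,\qquad\omega_*=\gamma=(1-\rho)\rho^r,\qquad\lambda=\sqrt{\frac\gamma{30r}}.$$

Then $1/(4r)\le\gamma\le1/4$, $\sum_{j\ge0}\omega_j=1$, and $\sum_{j\ge0}\omega_j(2j+1)=2r+1\le3r$. Consequently,

$$\lambda^{-2}\int_0^1\psi^2\le\frac1{10},\qquad\lambda^2\sum_{j\ge0}\omega_j(2j+1)\le\frac\gamma{10}.\tag{8}$$

Fix $A\subseteq\{1,\dots,n\}$. We work on the face where $t_i=0$ for $i\notin A$, with the product measure $\nu^A$. For $\mathbf j\in\{*,0,1,\dots\}^A$, let $T=\{i:j_i=*\}$ and put

$$|\mathbf j|=r|T|+\sum_{i\in A\setminus T}j_i,\qquad\omega_{\mathbf j}=\prod_{i\in A}\omega_{j_i}=(1-\rho)^{|A|}\rho^{|\mathbf j|},\qquad\phi_{\mathbf j}(t)=\prod_{i\in A}\phi_{j_i}(t_i).$$

**Approximants.** If every $i\in A$ with $t_i=0$ is detected, let

$$R(t)=\prod_{i\in A:\,t_i=0}\frac\lambda{q_i(t)}.$$

Otherwise let $R(t)=0$. This function is bounded and does not depend on $\mathbf j$. Define

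$$h_{\mathbf j}(t)=R(t)\prod_{i\in T}\frac{q_i(t)}\lambda\prod_{i\in A\setminus T}L_{j_i}(t_i).$$

Wherever $\phi_{\mathbf j}\neq0$, the zero coordinates in $A$ are exactly those in $T$. Hence

$$\pi_{\mathbf j}:=\langle\phi_{\mathbf j},h_{\mathbf j}\rangle=\int\phi_{\mathbf j}^2\,\mathbf 1[\text{all }i\in T\text{ are detected}]\,d\nu^A.\tag{9}$$

Moreover, $|h_{\mathbf j}|$ is bounded by a product of one factor for each $i\in A$:

| | $t_i=0$ | $t_i>0$ |
|---|---|---|
| $i\in T$ | $1$ | $\psi(t_i)/\lambda$ |
| $i\notin T$ | $\lambda\sqrt{2j_i+1}$ | $\lvert L_{j_i}(t_i)\rvert$ |

Integrating and using (8), we obtain

$$\|h_{\mathbf j}\|^2\le N_{\mathbf j}:=1.1^{|T|}\prod_{i\in A\setminus T}\bigl(1+\lambda^2(2j_i+1)\bigr).$$

**Counting dimensions.** Let $\mathcal V_D$ be the span of the functions $R(t)\mathbf 1[\theta(t)=\theta']\,p(t)$, where $\theta'\in\Theta$ and $p$ is a monomial of degree at most $D$ in $(t_i)_{i\in A}$. This space contains $h_{\mathbf j}$ whenever $|\mathbf j|\le D$. Bessel's inequality, applied to an orthonormal basis of $\mathcal V_D$, gives

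$$\sum_{|\mathbf j|\le D}\frac{\pi_{\mathbf j}^2}{N_{\mathbf j}}\le\sum_{|\mathbf j|\le D}\|\operatorname{Proj}_{\mathcal V_D}\phi_{\mathbf j}\|^2\le\dim\mathcal V_D\le|\Theta|\binom{|A|+D}{D}.$$

Multiplying by $(1-\rho)^{|A|+1}\rho^D$ and summing over $D\ge0$ yields

$$\sum_{\mathbf j}\omega_{\mathbf j}\frac{\pi_{\mathbf j}^2}{N_{\mathbf j}}\le|\Theta|.$$

Now average over a uniformly random subset $A$. By Cauchy–Schwarz,

$$|\Theta|\ge\frac{S_1^2}{S_2},\qquad S_1=\mathbb E_A\sum_{\mathbf j}\omega_{\mathbf j}\pi_{\mathbf j},\qquad S_2=\mathbb E_A\sum_{\mathbf j}\omega_{\mathbf j}N_{\mathbf j}.\tag{10}$$

**Evaluating the sums.** The sum $S_2$ factors over the coordinates. By (8),

$$S_2\le\bigl(\tfrac12+\tfrac12(1.1\gamma+1+0.1\gamma)\bigr)^n\le e^{0.6\gamma n}.$$

For $S_1$, let $\mu$ be the probability measure on $(0,1]$ with density $\sum_{j\ge0}\omega_jL_j^2$. Insert (9) and group the terms by $O=A\setminus T$, with $t_i=0$ outside $O$:

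$$S_1=2^{-n}\sum_O\int\sum_{T\subseteq O^c}\gamma^{|T|}\,\mathbf 1[\text{all }i\in T\text{ are detected}]\,d\mu^O=\mathbb E\,(1+\gamma)^{K(t)}.$$

Here $K(t)$ is the number of detected indices, and the coordinates of $t$ are i.i.d., each equal to $0$ with probability $1/2$ and otherwise drawn from $\mu$. By (ii), $\mathbb EK\ge n/2-n/20$. Jensen's inequality gives $S_1\ge(1+\gamma)^{0.45n}$.

Since $\gamma\le1/4$, we have $\log(1+\gamma)\ge7\gamma/8$. Thus (10) implies

$$\log|\Theta|\ge\Bigl(0.9\cdot\frac78-0.6\Bigr)\gamma n=\frac{3\gamma n}{16}\ge\frac{3n}{64r}\ge\frac{n\log2}{15r}.\qquad∎$$

**Proof of Theorem 2.**

**Upper bound.** Use (3) with groups of size at most $g$. The number $\log Z_I$ lies in the interval

$$\Bigl[\sum_{i\in I}\log\min_{\mathbb S} a_i,\ \sum_{i\in I}\log\max_{\mathbb S} a_i\Bigr],$$

whose length is at most $2g/\tau$. A grid of $\lceil2g/(\tau\delta)\rceil$ points in this interval contains an $\alpha_I$ within $\delta/2$ of $\log Z_I$. By (4), the bias is at most $e^{\delta/2}-1\le\delta$. Since $\alpha_I$ lies in the interval and $\|c_i\|\le a_i$, we also have $\|G\|\le e^{2g/\tau}\le V$.

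**The hard distributions.** Put $\kappa=e^{2/(5\tau)}$, $\eta=\kappa^{-1/2}$ and $\xi=20\eta$. Assumption 1(c) states that

$$\kappa^{1/4}\ge2500nB.\tag{11}$$

Let $\zeta_0$ be a unit vector orthogonal to all anchors, and let $\zeta_i=(4x_i+3\zeta_0)/5$. Then $e^{\langle x_i,\zeta_i\rangle/\tau}=\kappa^2$, while $e^{\langle x_i,\zeta_j\rangle/\tau}\le\kappa$ for all $j\ne i$, including $j=0$.

For $t\in[0,1]^n$, let $P_t$ put mass $w_i=\eta(\xi+t_i)$ on $\zeta_i$ and mass $1-s$ on $\zeta_0$, where $s=\sum_iw_i$. By (11),

$$Bs\le2nB\eta\le\kappa^{-1/4}\le\tfrac12.\tag{12}$$

Since $w_i\ge20/\kappa$ and $\varepsilon_i\le1$,

$$20\kappa\le w_i\kappa^2\le Z_i(P_t)\le w_i\kappa^2+2\kappa.$$

The vector $x_i-\frac45\zeta_i$ has norm $3/5$. Let $u_i$ be the unit vector in its direction. If $t_i=0$, then $w_i=20/\kappa$. Separating anchor $i$ from the other anchors gives

$$nw_i\langle v(\zeta_i,P_t),u_i\rangle\ge\frac35\cdot\frac{20}{22}-\frac n\kappa\ge\frac12.\tag{13}$$

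Consider an estimator with finite $\Theta$ that meets (5) for every $P$. Order $\Theta$, and let $\theta(t)$ be the first state satisfying (5) at $P_t$. Both quantities in (5) are continuous in $t$, so this map is Borel.

**Reducing the degree.** Let $r=\min\{B,81g\}$. Define $\widetilde G$ to equal $G$ when at most $r$ of $z_2,\dots,z_B$ differ from $\zeta_0$, and to be zero otherwise.

If $r=B$, then $\widetilde G=G$. Otherwise $r=81g$ and $g<B$, so $V<e^{2(g+1)/\tau}\le\kappa^{10g}$. The discarded event has probability at most $(Bs)^{r+1}$. At the state $\theta(t)$, Cauchy–Schwarz and (12) give

$$\mathbb E\|G-\widetilde G\|\le\kappa^{10g-(81g+1)/8}\le\kappa^{-1/4}\le\frac1{400}.$$

In either case, the conditional mean $\widetilde v$ of $\widetilde G$ satisfies

$$\mathbb E_{z\sim P_t}\|\widetilde v_{\theta(t)}(z,P_t)-v(z,P_t)\|\le\frac1{100}+\frac1{400}=\frac1{80}.\tag{14}$$

Let $r'=\min\{r,B-1\}$ and fix a state $\theta$. Consider the batches in which exactly $j\le r'$ of $z_2,\dots,z_B$ differ from $\zeta_0$. They contribute to $\widetilde v_\theta(\zeta_i,P_t)$ the factor $(1-s)^{B-1-j}$ times a polynomial of degree at most $j$ in $t$. Since $s$ is affine in $t$,

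$$\widetilde v_\theta(\zeta_i,P_t)=(1-s)^{B-1-r'}Q_{\theta,i}(t)$$

for a vector polynomial $Q_{\theta,i}$ of degree at most $r$. By (12), the prefactor lies in $[1/2,1]$.

**Applying Lemma 3.** Set

$$q_{\theta,i}(t)=4n\eta\xi\,\langle Q_{\theta,i}(t),u_i\rangle.$$

By (14) and $\mathbb E\|v\|\le1$, we have $w_i\|\widetilde v_{\theta(t)}(\zeta_i,P_t)\|\le2$. Hence

$$|q_i(t)|\le\psi(t_i):=\frac{16n\xi}{\xi+t_i},\qquad\int_0^1\psi^2\le256n^2\xi=\frac{5120n^2}{\sqrt\kappa}\le\frac1{1200B^2},$$

where the last inequality uses (11). Since $r\le B$, condition (i) holds.

Suppose $t_i=0$ and $|q_i(t)|<1$. Then $nw_i|\langle\widetilde v_{\theta(t)}(\zeta_i,P_t),u_i\rangle|<1/4$. By (13), the atom $\zeta_i$ contributes more than $1/(4n)$ to the left side of (14). There are at most $n/20$ such indices, so condition (ii) holds.

Lemma 3 now gives $\log_2|\Theta|\ge n/(15r)$, which is the stated lower bound. ∎
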